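# A SHORT PROOF OF THE NEVANLINNA–REICH THEOREM ON STRONG CONVERGENCE OF CONTRACTION SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $E$ and $E^*$ be uniformly convex, and let $A$ be an m-accretive operator in $E$ that has a zero and satisfies Pazy's convergence condition. Nevanlinna and Reich proved that every trajectory $u$ of the semigroup generated by $-A$ then converges strongly to a zero of $A$. We prove this by minimizing $|u(t)-p|^2+t/n$ over all times $t$ and all zeros $p$. The optimality conditions in $p$ and $t$ together give the premise of the convergence condition. The same device proves their theorems on the implicit and explicit schemes, under the original hypotheses. A variant covers semigroups in smooth reflexive spaces when the zero set admits nearest points, whether or not it is convex.

## 1. Introduction

Pazy [8] found a condition on a maximal monotone operator in Hilbert space that forces all trajectories of the associated semigroup to converge in norm. Nevanlinna and Reich [7, theorem 1] carried the condition and the theorem over to uniformly convex Banach spaces with uniformly convex duals. The aim of this note is to prove their theorem, with unchanged hypotheses and conclusion, in a simpler way.

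Let $u$ be a trajectory and let $P$ be the nearest point mapping onto the zero set. The problem is to find times at which $(-u',J(u-Pu))$ is small. The proof in [7] splits a backward difference quotient into three terms and estimates them using the variational inequality for the projection onto a convex set. This yields a differential inequality for $|u-Pu|^2$, valid almost everywhere, which is then integrated. The quantitative results of Pinto and Pischke [10] come from an analysis of this same proof. The survey [9] uses its discrete counterpart for the implicit scheme in Hilbert space.

Here the required times are obtained directly, by minimizing
$$|u(t)-p|^2+t/n,\qquad t\ge 0,\quad p\in A^{-1}0 .$$
Minimality in $p$ says that $p=Pu(t)$. Minimality in $t$ says that $2(-u'_+(t),J(u(t)-p))\le 1/n$. Only the distance to one fixed point is differentiated. The variational inequality, the difference quotient estimate, the differentiation of $|u-Pu|^2$ and the integration are all dispensed with.

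Section 2 fixes the setting, and Section 3 contains the proof. Sections 4 and 5 apply the same device to the implicit and explicit schemes [7, theorems 2 and 3], where the saving is smaller. Section 3 uses the classical fact that trajectories starting in $D(A)$ have a right derivative everywhere. Section 6 gives a short variant that needs only the almost everywhere differentiability used in [7], and that weakens the hypotheses. No result of [7] is assumed.

The ingredients are familiar. Adding a small penalty to produce an almost critical point is the idea behind Ekeland's principle [5]. Holding a minimizer fixed while differentiating is the usual envelope argument (cf. [4]), and a discrete form of it occurs in the treatment of the explicit scheme in [7]. The last step, from closeness to the zero set to convergence, is the standard Fejér argument, also used in [7]. What we offer is their combination in the minimization above. For related work see also [2, 12], with whose proofs we have not made a comparison.

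## 2. The convergence condition

Until Section 6, $E$ is a real Banach space such that $E$ and $E^*$ are uniformly convex. Let $J:E\to E^*$ be the duality map, so that $(x,Jx)=|x|^2=|Jx|^2$. The function $|\cdot|^2$ is Fréchet differentiable, with derivative $2J$. Hence, wherever a curve $w$ has a right derivative $w'_+$,
$$\frac{d^+}{dt}|w(t)-p|^2=2\big(w'_+(t),J(w(t)-p)\big),\qquad p\in E. \tag{2.1}$$

Let $A\subset E\times E$ be m-accretive. This means that $(y-y',J(x-x'))\ge0$ for all $[x,y],[x',y']\in A$, and that $I+\lambda A$ is onto for each $\lambda>0$. The resolvents $R_\lambda=(I+\lambda A)^{-1}$ are then contractions (1-Lipschitz maps) on $E$. We assume throughout that their common fixed point set $F=A^{-1}0$ is nonempty. It is closed and convex, so each $x\in E$ has a unique nearest point $Px$ in $F$. Put
$$d(x)=|x-Px|=\min_{p\in F}|x-p| .$$
The function $d$ is 1-Lipschitz. Accretivity gives
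$$(y,J(x-p))\ge0\qquad\text{for } [x,y]\in A,\ p\in F. \tag{2.2}$$

Following [7, 8], $A$ satisfies the *convergence condition* if, for every bounded sequence $[x_n,y_n]\in A$,
$$(y_n,J(x_n-Px_n))\to0\quad\Longrightarrow\quad\liminf_{n\to\infty}d(x_n)=0 .$$

Each proof below ends with the following remark about a curve or sequence $w$ in $E$.

> $(*)$ If for every $\delta>0$ there is $p\in F$ such that $|w(t)-p|\le\delta$ for all large $t$, then $w$ converges strongly to a point of $F$.

Indeed, $w$ is Cauchy, and its limit is at distance zero from the closed set $F$.

## 3. The continuous case

We recall the classical existence theorem for this setting (Kato [6]; see also [1, chapter III]), which holds for every m-accretive $A$. The operator $-A$ generates a semigroup $S$ of contractions on $\mathrm{cl}(D(A))$ that fixes each point of $F$. For $x\in D(A)$, the trajectory $u(t)=S(t)x$ is continuous and has at every $t\ge0$ a right derivative $-v(t)$, with
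$$[u(t),v(t)]\in A,\qquad |v(t)|\le|v(0)| . \tag{3.1}$$

**THEOREM 1** (Nevanlinna–Reich). *Let $E$ and $E^*$ be uniformly convex. Suppose that $A$ is m-accretive, has a zero, and satisfies the convergence condition. Then for every $x\in\mathrm{cl}(D(A))$ the strong limit $\lim_{t\to\infty}S(t)x$ exists and is a zero of $A$.*

PROOF. First let $x\in D(A)$. Then $v$ is bounded by (3.1), and $u$ is bounded because $|u(t)-Px|\le|x-Px|$.

For $n\ge1$, the continuous function $d(u(t))^2+t/n$ tends to infinity with $t$, so it attains its minimum on $[0,\infty)$ at some $t_n$. We have $d(u(t))\le|u(t)-Pu(t_n)|$, with equality at $t=t_n$. Therefore
$$t\mapsto|u(t)-Pu(t_n)|^2+t/n$$
also has a minimum at $t_n$, and its right derivative there is nonnegative. By (2.1) and (2.2),
$$0\le 2\big(v(t_n),J(u(t_n)-Pu(t_n))\big)\le 1/n . \tag{3.2}$$
The convergence condition now gives
$$\inf_{t\ge0}d(S(t)x)=0 . \tag{3.3}$$

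Since $d(S(t)x)\le d(S(t)x')+|x-x'|$, (3.3) extends to all $x\in\mathrm{cl}(D(A))$. So for each $\delta>0$ there are $s\ge0$ and $p\in F$ with $|S(s)x-p|\le\delta$. The contractions $S(t-s)$ fix $p$, so $|S(t)x-p|\le\delta$ for all $t\ge s$. Apply $(*)$. □

The argument also yields rates. Let $x\in D(A)$, let $z=\lim u(t)$, and let $C$ bound $|u|$ and $|v|$. Given $\delta>0$, there is $\eta>0$ such that
$$[\xi,y]\in A,\quad |\xi|,|y|\le C,\quad (y,J(\xi-P\xi))\le\eta\quad\Longrightarrow\quad d(\xi)\le\delta ,$$
since otherwise some sequence would violate the convergence condition. Repeat the proof with $2\eta$ in place of $1/n$. The minimizing time $\tau$ satisfies $d(u(\tau))\le\delta$, and comparison with $t=0$ gives $2\eta\tau\le d(x)^2$. Hence
$$|u(t)-z|\le2\delta\qquad\text{for } t\ge \frac{d(x)^2}{2\eta} .$$
Rates of this type are due to Pinto and Pischke [10].

Suppose next that $(y,J(\xi-P\xi))\ge\Gamma d(\xi)^{2\gamma}$ whenever $[\xi,y]\in A$ and $|\xi|,|y|\le C$, where $\Gamma,\gamma>0$. From $d(u(t+h))\le|u(t+h)-Pu(t)|$ and (2.1), the upper right derivative of $d(u(t))^2$ is at most $-2\Gamma d(u(t))^{2\gamma}$. This recovers the inequality [7, (3.5)], from which the semigroup rates in that paper are derived.

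## 4. The implicit scheme

Given $x_0\in E$, steps $\lambda_n>0$ and errors $e_n\in E$, let
$$x_n=R_{\lambda_n}(x_{n-1}+e_n),\qquad n\ge1 . \tag{4.1}$$

**THEOREM 2** (Nevanlinna–Reich). *Let $E$ and $A$ be as in Theorem 1. If $\sum\lambda_n=\infty$ and $\sum|e_n|<\infty$, then the sequence* (4.1) *has a strong limit, which is a zero of $A$.*

PROOF. Suppose first that all $e_n=0$, and put $y_n=(x_{n-1}-x_n)/\lambda_n\in Ax_n$. For each $p\in F$ the sequence $|x_n-p|$ is nonincreasing. Comparing $x_{n+1}=R_{\lambda_{n+1}}x_n$ with $x_n=R_{\lambda_{n+1}}(x_n+\lambda_{n+1}y_n)$ gives $|y_{n+1}|\le|y_n|$. Thus the sequence $[x_n,y_n]$ is bounded.

Let $\varepsilon>0$. The sequence $d(x_k)^2+\varepsilon(\lambda_1+\dots+\lambda_k)$, $k\ge0$, tends to infinity, so it has a minimum, say at $k=n-1$. Comparison with $k=n$ shows that the function
$$g(r)=d(x_n-ry_n)^2+\varepsilon r,\qquad r\in\mathbb R,$$
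satisfies $g(-\lambda_n)\le g(0)$. Since $F$ is convex, so is $g$, and hence $g(r)\ge g(0)$ for $r\ge0$. It follows as before that $|x_n-ry_n-Px_n|^2+\varepsilon r$ has its minimum on $[0,\infty)$ at $r=0$. Differentiating there, we get
$$0\le2(y_n,J(x_n-Px_n))\le\varepsilon .$$
Taking $\varepsilon=1,\frac12,\frac13,\dots$ and using the convergence condition, we obtain $\inf_n d(x_n)=0$. Distances to points of $F$ do not increase, so $(*)$ applies.

Errors are handled as in [7]. Fix $m$, and restart the scheme at $x_m$ with steps $\lambda_{m+1},\lambda_{m+2},\dots$ and no errors. The new sequence converges to some $z_m\in F$. Since the resolvents are contractions,
$$\limsup_{n\to\infty}|x_n-z_m|\le\sum_{k>m}|e_k| .$$
The right side tends to zero as $m\to\infty$, so $(*)$ applies again. □

## 5. The explicit scheme

Now let $\lambda_n>0$, and let $\{x_n\}\subset D(A)$ satisfy
$$x_{n+1}=x_n-\lambda_ny_n,\qquad y_n\in Ax_n,\quad n\ge0 . \tag{5.1}$$
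The hypothesis on the steps involves an inequality of Reich [11, p. 89]. Uniform convexity of $E^*$ provides a continuous nondecreasing $b:[0,\infty)\to[0,\infty)$, with $b(0)=0$ and $b(ct)\le cb(t)$ for $c\ge1$, for which
$$|x+y|^2\le|x|^2+2(y,Jx)+\max\{|x|,1\}\,|y|\,b(|y|),\qquad x,y\in E. \tag{5.2}$$

**THEOREM 3** (Nevanlinna–Reich). *Let $E$ and $A$ be as in Theorem 1, and let* (5.1) *hold with $\{y_n\}$ bounded. If $\sum\lambda_n=\infty$ and $\sum\lambda_nb(\lambda_n)<\infty$, then $\{x_n\}$ has a strong limit, which is a zero of $A$.*

PROOF. The preliminary estimates follow [7]. Let $M\ge1$ bound $|y_n|$, and put $\beta_n=M^2\lambda_nb(\lambda_n)$, a summable sequence. For $p\in F$, (5.2) gives
$$|x_{n+1}-p|^2\le|x_n-p|^2-2\lambda_n(y_n,J(x_n-p))+\max\{|x_n-p|,1\}\beta_n .$$
By (2.2), the numbers $r_n=\max\{|x_n-Px_0|,1\}$ satisfy $r_{n+1}^2\le r_n^2+r_n\beta_n$, and hence $r_{n+1}\le r_n+\beta_n$. So $\{x_n\}$ is bounded, and so is $\{Px_n\}$, because $d(x_n)\le r_n$. Choose $K\ge1$ with $|x_n-Px_k|\le K$ for all $n,k$, and let $\rho_n=K\sum_{i\ge n}\beta_i$. Then $\rho_n\to0$, and
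$$|x_{n+1}-Px_k|^2+\rho_{n+1}\le|x_n-Px_k|^2+\rho_n-2\lambda_n(y_n,J(x_n-Px_k)). \tag{5.3}$$

For $m\ge1$, let $n=n_m$ minimize $d(x_n)^2+\rho_n+(\lambda_0+\dots+\lambda_{n-1})/m$ over $n\ge m$. Comparison with $n+1$ gives
$$d(x_n)^2+\rho_n\le|x_{n+1}-Px_n|^2+\rho_{n+1}+\lambda_n/m .$$
Together with (5.3) for $k=n$, this yields $0\le2(y_n,J(x_n-Px_n))\le1/m$. By the convergence condition, $\liminf_m d(x_{n_m})=0$. Since $n_m\to\infty$, it follows that $\inf_k\{d(x_k)^2+\rho_k\}=0$. Finally, (5.3) and (2.2) give $|x_n-Px_k|^2\le d(x_k)^2+\rho_k$ for $n\ge k$. Apply $(*)$. □

## 6. An extension

In Section 3 the convexity of $F$ served only to define $P$. We now remove it, and at the same time avoid the use of everywhere right differentiability.

Let $E$ be reflexive and smooth, and let $A$ be m-accretive. The map $J$ is still single-valued and $F$ is still closed. Formula (2.1) remains valid, because $|\cdot|^2$ is locally Lipschitz with Gâteaux derivative $2J$. By Crandall and Liggett [3], $S(t)x=\lim_n R_{t/n}^{\,n}x$ defines a contraction semigroup on $\mathrm{cl}(D(A))$. For $x\in D(A)$, the trajectory $u(t)=S(t)x$ is Lipschitz on $[0,\infty)$, and $v(t)=-u'(t)$ exists and belongs to $Au(t)$ for almost every $t$.

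**THEOREM 4.** *Let $E$ be reflexive and smooth, and let $A$ be m-accretive with $F=A^{-1}0\ne\emptyset$. Suppose that each $x\in E$ has a nearest point in $F$, and that $A$ satisfies the convergence condition for some choice $Px$ of such points. Then $S(t)x$ converges strongly to a zero of $A$ for every $x\in\mathrm{cl}(D(A))$.*

PROOF. Let $x\in D(A)$. As before $u$ is bounded, and $|v|$ is at most the Lipschitz constant of $u$. The function $\varphi(t)=d(u(t))^2$ is Lipschitz and nonnegative, so it cannot satisfy $\varphi'\le-1/n$ almost everywhere. Choose $t_n>0$ at which $u$ and $\varphi$ are differentiable, $v(t_n)\in Au(t_n)$, and $\varphi'(t_n)>-1/n$. The nonnegative function $|u(t)-Pu(t_n)|^2-\varphi(t)$ vanishes at $t_n$, so its derivative there is zero. Thus
$$0\le 2\big(v(t_n),J(u(t_n)-Pu(t_n))\big)=-\varphi'(t_n)<1/n .$$
This gives (3.2), and the rest of the proof of Theorem 1 applies unchanged. □

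Theorem 4 contains Theorem 1. The extension in [7, section 7], as corrected in the note added in proof there, goes in a different direction: it allows nonsmooth spaces, but requires $F$ to be convex.
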